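\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\esssup}{\mathop{\rm ess\,sup}}
\newcommand{\dist}{\mathop{\rm dist}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{Ass}{Assumptions}
\newtheorem{Rem}{Remark}
\newtheorem{Pro}{Problem}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]

\begin{document}
\title{Impulse Control of Stochastic Functional Differential Equations in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far $k$ impulses can move the solution of a stochastic functional differential equation on $[0,T]$ when they are chosen after the Brownian path has been seen. The coefficients are functional Lipschitz and of linear growth, the volatility also satisfies an integrated Lipschitz condition, and an impulse cannot increase the norm of the state beyond a fixed radius. With high probability the supremum of the state over all such controls is at most $\exp(C\sqrt k)$. If the volatility sees the state only with a delay $\theta$, it is at most of order $k^{n/2}$, where $n=\lceil T/\theta\rceil$. A scalar equation attains both rates. Hence, for a reward of linear growth and a fixed cost per impulse, the value in hindsight is integrable if $T\le\theta$, is integrable for large costs if $T\le2\theta$, and can be infinite for every cost if $T>2\theta$. The same estimate shows that a uniformly bounded set of initial histories gives almost surely bounded solutions for all these equations if and only if its Gaussian width is finite.
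\end{abstract}

\section{Introduction}
In a finite horizon impulse control problem a controller moves a randomly evolving state at finitely many instants and pays for each move. J\"onsson and Perninge \cite{JP} treat the case where the coefficients depend on the whole past of the state. Under a control $\nu=(\tau_i,\xi_i)_{i\ge1}$ the state obeys
\begin{equation}\label{sfde}
\begin{aligned}
&dX^\nu_t=a(t,X^\nu)\,dt+b(t,X^\nu)\,dB_t,\qquad \tau_i<t<\tau_{i+1},\\
&X^\nu_{\tau_i}=\Gamma(X^\nu_{\tau_i-},\xi_i),
\end{aligned}
\end{equation}
and the controller maximises the expectation of
\begin{equation}\label{payoff}
\Phi(\nu)=\int_0^Tf(t,X^\nu_t)\,dt-\sum_{i:\,\tau_i<T}\ell(X^\nu_{\tau_i},\xi_i,\tau_i).
\end{equation}

Their impulses satisfy $|\Gamma(z,u)|\le\rho\vee|z|$, so that a large state is never pushed further out. As a result the moments of $\sup_t|X^\nu_t|$ are bounded uniformly in $\nu$ \cite[Theorem 3.1]{JP}. All the $X^\nu$ are driven by the same Brownian motion, however, and we can look at them together, as a flow indexed by the control. Let $R_k$ be the radius of the random set that is swept out by all controls with at most $k$ impulses. We ask two questions.
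\begin{itemize}
\item How fast does $R_k$ grow with $k$, and what difference does a delay make?
\item Is a fixed cost per impulse enough to keep $\sup_\nu\Phi(\nu)$ finite?
\end{itemize}
The last supremum is what the controller could have earned in hindsight, and its expectation is the simplest upper bound for the value of the control problem. Pathwise suprema over controls are also used as majorants in \cite{JP}; see Remark \ref{source}.

\subsection{A brief summary of two approaches to pathwise bounds}
The first approach combines moment estimates for two solutions with Kolmogorov's criterion or a related chaining argument. It gives precise information on finite-dimensional stochastic flows with Lipschitz coefficients \cite{IS,CSS}, and in \cite{JP} it gives continuity in the time and size of one impulse. The $L^p$ norms involved grow like $e^{Cp}$, and a family with $k$ parameters requires $p$ to be at least of order $k$. Used directly, this method therefore leads to bounds of the form $e^{Ck}$. For infinite-dimensional families there is a real obstruction: Mohammed \cite{Mo} showed that the solution of $dX_t=X_{t-1}dB_t$ has no version that is continuous in the initial history.

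The second approach is rough path theory. It restores a flow for delay equations on spaces of controlled paths \cite{NNT,GRS,KNP}, but it needs more regularity of the volatility than a Lipschitz condition. It is also the usual setting for pathwise control, a subject that goes back to Davis and Burstein \cite{DB} and underlies the dual bounds of Rogers \cite{Ro}. Diehl, Friz and Gassiat \cite{DFG} observed that the pathwise problem degenerates when the control enters the volatility, since the controller can then exploit the infinite variation of the noise. Allan and Cohen \cite{AC} remove the degeneracy by penalising the variation of the control. Theirs is the closest work to ours. For continuous controls and a bounded, twice differentiable Markovian volatility they bound the state by the power $1+p$ of the $p/2$-variation norm of the control, $2<p<3$ \cite[Proposition 2.4]{AC}. This is of order $k^{2+2/p}$ for a control that makes $k$ oscillations.

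The theory of adapted impulse controls for \eqref{sfde} also covers an infinite horizon \cite{P1} and nonlinear expectations \cite{P2}. We know of no earlier result on the growth of $R_k$.

\subsection{Contribution and approach}
We work under Assumptions \ref{A1} below, which require no differentiability. They contain a parameter $\theta\ge0$, the delay with which the volatility sees the state, and $\theta=0$ covers the setting of \cite{JP}. The drift need not be delayed. With $n=\lceil T/\theta\rceil$, Theorem \ref{main} states that
\begin{equation}\label{intro}
R_k\le\rho\Big(1+\frac{C\sqrt{1+k+y}}{n}\Big)^n\quad\text{with probability at least }1-e^{-y},
\end{equation}
where $C$ does not depend on $\theta$. The rate is thus $e^{C\sqrt k}$ without delay and $k^{n/2}$ with delay. For bounded volatility it is at most $\sqrt k\log^2k$.

The first two rates are sharp. For $dX_t=|X_{t-\theta}|\,dB_t$, with impulses that change the sign of the state, we find the exact almost sure asymptotics of $R_k$ when $\theta>0$ and of $\log R_k$ when $\theta=0$. With running reward $|X_t|$, the value in hindsight of this example is infinite for every fixed cost when $T>2\theta$. When $\theta<T\le2\theta$ there is a critical cost, equal to $(T-\theta)^2/\mathrm j$, where $\mathrm j\approx2.006$ is the first positive zero of the Bessel function $J_{-1/4}$.

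The bound \eqref{intro} remains true when the initial history is also chosen in hindsight, from a set of histories bounded by $\rho$, provided that its Gaussian width divided by $\rho$ is added to the square root. This characterises the uniformly bounded sets of histories on which every equation of the class has a bounded solution map. We prove boundedness only, and make no claim about continuity on such sets.

The proof goes as follows. We approximate a controlled trajectory by Picard iterates, and restart the $j$-th iterate from the true state whenever its error has grown to order $2^{-j}$. The rounded restart data form a finite code. A fixed code defines an adapted process, to which martingale inequalities apply. Chaining then bounds the number of restarts in terms of the \emph{square roots} of the code lengths, whereas at each stage the code length is \emph{linear} in the number of restarts. Together the two inequalities bound both quantities.

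Chaining by means of code lengths is due to Maurer \cite{Ma}; see also Chu and Raginsky \cite{CR}. Approximation along successive moves of a fixed size goes back at least to Bichteler \cite{Bi}, and steering an auxiliary solution back to the true one is familiar from generalised couplings \cite{KS}. Our example uses the sign-switching mechanism of \cite{DFG} and \cite[Example 1.1]{AC}. The new step is the self-bounding estimate for the code lengths.

Section 2 fixes the setting. Section 3 constructs the codes, and Section 4 deduces the upper bounds. Section 5 proves sharpness. Section 6 applies the results to the value in hindsight and to sets of histories.

\section{Formulation, assumptions and auxiliary results}
Let $(\Omega,\mathcal F,\PP,\{\mathcal F_t\})$ satisfy the usual conditions and carry a $q$-dimensional $\{\mathcal F_t\}$-Brownian motion $B$. We fix a horizon $T>0$, a memory length $r\ge0$ and a delay $\theta\in[0,r]$, and put $n=\lceil T/\theta\rceil$. If $\theta=0$, then $n=\infty$ and $(1+x/n)^n$ means $e^x$. The space of c\`adl\`ag paths $[-r,T]\to\R^d$ is denoted by $\mathcal D$. We write $|\cdot|$ for the Euclidean norm of a vector or matrix and for Lebesgue measure, $\|\cdot\|_2$ for the norm in $L^2(dt)$, and $\beta\cdot B=\int_0^\cdot\beta\,dB$.

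The coefficients $a$ and $b$ take values in $\R^d$ and $\R^{d\times q}$. They may depend on $\omega$, and they map adapted c\`adl\`ag processes to progressive processes. The impulse map $\Gamma:\R^d\times U\to\R^d$ is measurable, and $U$ is a nonempty measurable space.

\begin{Ass}\label{A1}
There are $K,\rho>0$ such that, for all $\omega$, $t\in[0,T]$ and $x,x'\in\mathcal D$, the following hold.

(i) $|a(t,x)-a(t,x')|+|b(t,x)-b(t,x')|\le K\sup_{s\le t}|x_s-x'_s|$.

(ii) $|a(t,x)|\le K(\rho\vee\sup_{s\le t}|x_s|)$ and $|b(t,x)|\le K(\rho\vee\sup_{s\le t-\theta}|x_s|)$.

(iii) $\int_0^t|b(s,x)-b(s,x')|^2ds\le K^2\int_{-r}^{t-\theta}|x_s-x'_s|^2ds$.

(iv) $|\Gamma(z,u)|\le\rho\vee|z|$ for all $z\in\R^d$ and $u\in U$.
\end{Ass}

\begin{Rem}\label{scale}
For $r=\theta=0$ these conditions follow from Assumptions 1 of \cite{JP} when $a(t,0)$ and $b(t,0)$ are bounded. For $\theta>0$ a typical volatility is a Lipschitz function of $x_{t-\theta_1},\dots,x_{t-\theta_l}$ with all $\theta_i\in[\theta,r]$. We use (i) only for existence and uniqueness. The conditions persist if $\rho$ is increased or $\theta$ is decreased, and $X/\rho$ satisfies them with radius $1$ and the same $K$.
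\end{Rem}

The letter $C$ denotes constants that depend only on $d$, $K$ and $T$ and may change from line to line.

A \emph{history} is a c\`adl\`ag function $\phi:[-r,0]\to\R^d$ with $|\phi|\le\rho$. A \emph{control} consists of stopping times $0\le\tau_1\le\tau_2\le\dots\le T$ and $\mathcal F_{\tau_i}$-measurable $U$-valued variables $\xi_i$. Only the $\tau_i<T$ count as interventions. The controls with at most $k$ interventions form $\A^k$, and those with almost surely finitely many form $\A_f$. The state $X^{\phi,\nu}$ equals $\phi$ before time $0$, starts from $\phi_0$ and follows \eqref{sfde}. Simultaneous impulses are applied in order.

\begin{Pro}
For a nonempty set $\K$ of histories, find the size of
\[
R_k(\K)=\esssup_{\phi\in\K,\ \nu\in\A^k}\ \sup_{0\le t\le T}|X^{\phi,\nu}_t|.
\]
\end{Pro}
When $\K$ consists of a single history we write $R_k$. An essential supremum is attained along a countable subfamily, so no choice of a version of the flow is involved.

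The \emph{Gaussian width} of $\K$ is
\[
g(\K)=\sup_{F\subset\K\text{ finite}}\E\max_{\phi\in F}\int_{-r}^0\langle\phi_t,dW_t\rangle,
\]
where $W$ is a $d$-dimensional Brownian motion. It vanishes for a single history. We will use two known theorems.

\begin{Thm}[Majorizing measures; {\cite[Theorem 2.4.1]{Ta}}]\label{tal}
If $g(\K)<\infty$, there are nonempty sets $\K_m\subset\K$, $m\ge0$, with at most $2^{2^m}$ elements, such that
\[
\sup_{\phi\in\K}\sum_{m\ge0}2^{m/2}\dist(\phi,\K_m)\le C_0\,g(\K).
\]
Here the distance is that of $L^2[-r,0]$ and $C_0$ is universal.
\end{Thm}

For a continuous path $G$ and a compact interval $I$, let $V_N(G;I)$ be the supremum of $\sum_i|G_{t_i}-G_{s_i}|$ over families of at most $N$ non-overlapping intervals $[s_i,t_i]\subset I$. We omit $I$ when it is $[0,T]$. This is a seminorm in $G$, and $\sum_iV_{N_i}(G;I_i)\le V_{\sum N_i}(G)$ for non-overlapping $I_i\subset[0,T]$.

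\begin{Thm}[Truncated variation; {\cite[Theorem 1]{LM}}]\label{tv}
Let $B$ be scalar and put $TV^\varepsilon(I)=\sup_{N\ge0}\{V_N(B;I)-\varepsilon N\}$. Then $\varepsilon\,TV^\varepsilon(I)\to|I|$ almost surely as $\varepsilon\downarrow0$.
\end{Thm}

The section ends with two elementary lemmas.

\begin{Lem}\label{mart}
Let $\beta$ be a progressive matrix process with at most $2d$ rows and $\|\beta\|_2<\infty$ a.s., and let $\alpha>0$ and $y\ge0$. Outside an event of probability at most $e^{-y}$,
\[
\|\beta\|_2\le\alpha\quad\Longrightarrow\quad V_N(\beta\cdot B)\le C\alpha\sqrt{N+y}\quad\text{for all }N\ge1 .
\]
\end{Lem}
\begin{proof}
We may take $\alpha=1$. By applying the result to each row, with $y+\log 2d$ in place of $y$, we may also assume that there is one row. By the Dambis--Dubins--Schwarz theorem it then suffices to bound $V_N(W;[0,1])$ for a scalar Brownian motion $W$.

Fix $N$, put $\varepsilon=(N+y)^{-1/2}$, and let $\mu$ be the number of successive moves of size $\varepsilon$ that $W$ completes by time $1$. The path stays within $\varepsilon$ of a step function with $\mu$ jumps of size $\varepsilon$, so $V_N(W;[0,1])\le\varepsilon\mu+2\varepsilon N$. The durations of the moves are independent, and each has Laplace transform $1/\cosh1$ at the point $1/(2\varepsilon^2)$. Hence
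\[
\PP\big(\mu\ge4(N+y)\big)\le e^{(N+y)/2}(\cosh1)^{-4(N+y)}\le e^{-N-y}.
\]
Off this event $V_N(W;[0,1])\le6\sqrt{N+y}$. Sum over $N\ge1$.
\end{proof}

\begin{Lem}\label{growth}
Let $X=X^{\phi,\nu}$ with $\nu\in\A_f$, and put $M_t=\rho\vee\sup_{s\le t}|X_s|$. Then $M$ is continuous and $M_0=\rho$. Almost surely, whenever $(s,t)\subset[0,T]$ contains at most $N$ intervention times,
\[
M_t\le e^{K(t-s)}\big(M_s+V_{N+1}(b(\cdot,X)\cdot B;[s,t])\big).
\]
\end{Lem}
\begin{proof}
The quantity $\rho\vee|X|$ does not increase at an impulse, which gives the first two claims. Over an interval between impulses it increases by at most the norm of the increment of $\int a\,dt+\int b\,dB$. Thus, for $u\in[s,t]$,
\[
M_u\le M_s+K\int_s^uM_{u'}\,du'+V_{N+1}(b(\cdot,X)\cdot B;[s,t]),
\]
and Gr\"onwall's inequality applies.
\end{proof}

\section{Coding the state dynamic in connection to impulses}
In this section $\rho=1$. We fix a set $\K$ with $g(\K)<\infty$, an integer $k\ge0$, a number $y\ge0$ and a sequence $(\phi^v,\nu^v)_{v\ge1}$ in $\K\times\A^k$, and put
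\[
\Lambda=\sqrt{1+k+y}+g(\K).
\]
Let $X^v$ be the corresponding states and $M^v$ their running maxima, as in Lemma \ref{growth}. Define
\[
L^v=\lfloor\log_2M^v_T\rfloor,\qquad w^v_t=2^{-1-\lfloor\log_2M^v_t\rfloor}\quad(-r\le t\le T).
\]
Then $\frac12\le w^v_tM^v_t<1$. The weight $w^v$ is halved at the \emph{level times} $\sigma_i=\inf\{t:M^v_t=2^i\}$, $1\le i\le L^v$, and is otherwise constant. We normalise the volatility in two ways,
\[
\beta^{v,1}_t=w^v_t\,b(t,X^v),\qquad\beta^{v,2}_t=w^v_{t-\theta}\,b(t,X^v),
\]
and stack them into a $2d\times q$ matrix $\beta^v$. Each block is bounded by $K$.

\begin{Thm}\label{code}
Let Assumptions \ref{A1} hold with $\rho=1$.

(i) With probability at least $1-e^{-y}$, for all $v$ and $N$,
\[
L^v\le C\Lambda,\qquad V_N(\beta^v\cdot B)\le C(\sqrt N+\Lambda).
\]

(ii) Let $\K$ be a single history, and fix an integer $j\ge0$ and a deterministic $\gamma\in L^2([0,T];\R^{d\times q})$. With probability at least $1-2e^{-y}$, every $v$ with $\|\beta^{v,2}-\gamma\|_2\le2^{-j}$ satisfies
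\[
V_{k+1}\big((\beta^{v,2}-\gamma)\cdot B\big)\le C(j+1)\big(2^{-j}\Lambda+\sqrt{2^{-j}\Lambda}\,\big).
\]
\end{Thm}

For each $j\ge0$ fix a $2^{-j}$-net of the closed unit ball of $\R^d$ with at most $(3\cdot2^j)^d$ points. Let $\Pi$ be the projection onto that ball, and let $\K_m$ be as in Theorem \ref{tal}.

\begin{Def}
An instruction of stage $j$ consists of integers $p\ge1$ and $m\ge0$, a history $\psi\in\K_m$, and two lists of points from the grid $\{0,\delta,\dots,T-\delta\}$, where $\delta=T4^{-j}/p$:

(a) at most $p$ points $s_1\le s_2\le\cdots$, which define $\hat w_t=2^{-1-\#\{i:\,s_i\le t\}}$;

(b) at most $p$ restart times $0=t_0<t_1<\cdots$, each with a label $z_i$ from the net.

\noindent A code of stage $j$ is a sequence of instructions of stages $0,\dots,j$.
\end{Def}

Given $j$ and $p$, each list of times can be chosen in at most $\binom{4^jp+p}{p}\le(e(4^j+1))^p$ ways, and the labels in at most $(3\cdot2^j)^{dp}$ ways. Also $\sum_m2^{2^m}e^{-2^{m+1}}<\frac12$. We give an instruction the \emph{length}
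\[
C_d(j+1)p+2^{m+1},
\]
where $C_d$ is so large that the sum of $e^{-\text{length}}$ over the instructions of any one stage is at most $\frac12$. The length $|c|$ of a code is the total length of its instructions. Summing over all nonempty codes gives
\begin{equation}\label{kraft}
\sum_ce^{-|c|}\le1 .
\end{equation}

Let $c^-$ be the code $c$ with its last instruction removed. The empty code has stage $-1$ and length $0$, and we set $\beta^\emptyset=0$. Using the data of the last instruction of $c$, define recursively $Y^c=\psi$ on $[-r,0)$ and, for $t\in[0,T]$,
\begin{equation}\label{picard}
\begin{gathered}
Y^c_t=\frac1{\hat w_t}\,\Pi\Big(z_i+\int_{t_i}^t\beta^{c^-,1}_s\,dB_s\Big),\\
\beta^{c,1}_t=\hat w_t\,b(t,Y^c),\qquad\beta^{c,2}_t=\hat w_{t-\theta}\,b(t,Y^c),
\end{gathered}
\end{equation}
where $t_i$ is the last restart time not exceeding $t$. A code is deterministic, so $Y^c$ is adapted and the stacked matrix $\beta^c$ is bounded and progressive. There are only countably many integrals $\beta^v\cdot B$ and $\beta^c\cdot B$, and we fix continuous versions of all of them. The next lemma chooses codes separately for each sample point.

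\begin{Lem}\label{approx}
There is $C_1=C_1(K,T)$ with the following property. Almost surely, for every $v$, there are codes $c_j$ of stage $j\ge-1$, with $c_j^-=c_{j-1}$ for $j\ge0$, and integers $N_j\ge0$, such that
\begin{align}
\|\beta^v-\beta^{c_j}\|_2&\le C_12^{-j},&&j\ge-1,\label{ap1}\\
2^{-j}N_j&\le V_{N_j}\big((\beta^v-\beta^{c_{j-1}})\cdot B\big),&&j\ge0,\label{ap2}\\
|c_j|-|c_{j-1}|&=C_d(j+1)(k+L^v+2^j+N_j)+2^{m_j+1},&&j\ge0.\label{ap3}
\end{align}
Here $m_j$ is the least $m$ with $\dist(\phi^v,\K_m)\le2^{-j}$.
\end{Lem}
\begin{proof}
We drop $v$ from $X$, $w$, $L$ and $\phi$. Since $\beta^v$ is bounded, \eqref{ap1} holds for $j=-1$. Suppose that $c_{j-1}$ has been chosen, and put $G=(\beta^v-\beta^{c_{j-1}})\cdot B$. Starting from time $0$, mark each time at which $G$ first is at distance $2^{-j}$ from its value at the previous mark. By continuity there is a finite number $N_j$ of marks in $(0,T]$, and \eqref{ap2} holds.

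Let $S$ consist of these marks, the intervention times, the level times and the multiples of $T2^{-j}$ in $[0,T)$. It has at most $p=k+L+2^j+N_j$ points. We form an instruction with this $p$, with $m=m_j$, and with $\psi\in\K_m$ such that $\|\phi-\psi\|_2\le2^{-j}$. The $s_i$ are the level times rounded \emph{down} to the grid. The restart times are the points of $S\cap[0,T-\delta]$ rounded \emph{up} to the grid. The label $z_i$ is a point of the net nearest to $w_{t_i}X_{t_i}$. Appending this instruction gives $c_j$, and \eqref{ap3} holds. Write $Y=Y^{c_j}$.

Let $E$ be the set of times within distance $\delta$ of $S$. Then $|E|\le2T4^{-j}$. Moreover $\hat w\le w$, with equality off $E$.

Let $t\in[0,T]\setminus E$, and let $t_i$ be the last restart time not exceeding $t$. A point of $S$ in $(t_i,t]$ would be smaller than $t-\delta$ and would produce a restart time in $(t_i,t)$. So there is no such point. It follows that $w$ is constant on $[t_i,t]$, that no impulse occurs in $(t_i,t]$, that $t-t_i\le T2^{-j}$ and that $|G_t-G_{t_i}|\le2\cdot2^{-j}$. In particular
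\[
w_tX_t=w_{t_i}X_{t_i}+\int_{t_i}^tw_s\,a(s,X)\,ds+\int_{t_i}^t\beta^{v,1}_s\,dB_s .
\]
Compare this with \eqref{picard}. Since $|w_sa(s,X)|\le K$, and since $\Pi$ is a contraction that fixes $w_tX_t$, we get
\[
\hat w_t|X_t-Y_t|\le(3+KT)2^{-j}.
\]
On $E$ we have $\hat w_t|X_t-Y_t|\le2$. Together with the choice of $\psi$ this yields
\begin{equation}\label{track}
\int_{-r}^T\hat w_t^2|X_t-Y_t|^2dt\le\big(1+8T+T(3+KT)^2\big)4^{-j}.
\end{equation}

Since $\hat w$ is nonincreasing, each set $\{\hat w^2>\lambda\}$ is an initial interval of $[-r,T]$. Applying Assumptions \ref{A1}(iii) to these intervals and integrating in $\lambda$, we obtain
\[
\int_0^T\hat w_{t-\theta}^2|b(t,X)-b(t,Y)|^2dt\le K^2\int_{-r}^T\hat w_t^2|X_t-Y_t|^2dt .
\]
For $\vartheta\in\{0,\theta\}$ we have $\hat w_{t-\vartheta}\le\hat w_{t-\theta}$. Also, $(w-\hat w)_{t-\vartheta}\,b(t,X)$ is bounded by $K$ and vanishes unless $t-\vartheta\in E$. Therefore
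\[
\|w_{\cdot-\vartheta}\,b(\cdot,X)-\hat w_{\cdot-\vartheta}\,b(\cdot,Y)\|_2\le K|E|^{1/2}+K\|\hat w(X-Y)\|_{L^2[-r,T]},
\]
and \eqref{ap1} follows from \eqref{track}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{code}]
For every code $c$ of stage $j\ge0$ and every $v$, apply Lemma \ref{mart}
\begin{itemize}
\item to $\beta^c-\beta^{c^-}$, with $\alpha=3C_12^{-j}$ and with $1+y+|c|$ in place of $y$;
\item to $\beta^v-\beta^c$, with $\alpha=C_12^{-j}$ and with $1+y+|c|+v$ in place of $y$.
\end{itemize}
By \eqref{kraft} the exceptional events have total probability at most $e^{-y}$. Fix a sample point outside them, fix $v$, and take the codes of Lemma \ref{approx}. The rest of the argument is deterministic. Write $L=L^v$.

Choose any $j^*\ge0$ with $2^{-j^*}\sqrt v\le1$, and put
\[
\lambda_j=1+y+|c_j|,\qquad A=\sum_{j=0}^{j^*}2^{-j}\sqrt{\lambda_j}\in[1,\infty).
\]
For $-1\le j\le j^*$ we have
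\[
\beta^v-\beta^{c_j}=\sum_{i=j+1}^{j^*}(\beta^{c_i}-\beta^{c_{i-1}})+(\beta^v-\beta^{c_{j^*}}).
\]
By \eqref{ap1} each term satisfies the hypothesis of the corresponding instance of Lemma \ref{mart}. Hence, for all $N$,
\begin{equation}\label{chain}
\begin{aligned}
V_N\big((\beta^v-\beta^{c_j})\cdot B\big)&\le C\Big(2^{-j}\sqrt N+\sum_{i=j\vee0}^{j^*}2^{-i}\sqrt{\lambda_i}+2^{-j^*}\sqrt v\Big)\\
&\le C\big(2^{-j}\sqrt N+A\big).
\end{aligned}
\end{equation}
Inserting this in \eqref{ap2} gives $N_j\le C(\sqrt{N_j}+2^jA)$, and so $N_j\le C2^jA$ for $0\le j\le j^*$. By \eqref{ap3}, for the same $j$,
\begin{equation}\label{length}
\sqrt{\lambda_j}\le\sqrt{1+y}+C(j+1)\big(\sqrt{k+L}+\sqrt{2^jA}\,\big)+2\sum_{i\le j}2^{m_i/2}.
\end{equation}
If $m_i=m\ge1$, then $2^{-i}<\dist(\phi^v,\K_{m-1})$. Thus Theorem \ref{tal} gives
\[
\sum_{i\ge0}2^{-i}2^{m_i/2}\le2+2\sum_{m\ge1}2^{m/2}\dist(\phi^v,\K_{m-1})\le C(1+g(\K)).
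\]
Multiply \eqref{length} by $2^{-j}$ and sum over $j$. The result is $A\le C(\Lambda+\sqrt L+\sqrt A)$, and since $A$ is finite,
\begin{equation}\label{closed}
A\le C(\Lambda+\sqrt L).
\end{equation}
The case $j=-1$ of \eqref{chain} now reads
\begin{equation}\label{var}
V_N(\beta^v\cdot B)\le C(\sqrt N+\Lambda+\sqrt L).
\end{equation}

It remains to bound $L$. Put $\sigma_0=0$, and let $k_i$ be the number of interventions in $(\sigma_{i-1},\sigma_i)$, $1\le i\le L$. On this interval $b(\cdot,X^v)=2^i\beta^{v,1}$, and $M^v$ grows from $2^{i-1}$ to $2^i$. By Lemma \ref{growth},
\[
1-K(\sigma_i-\sigma_{i-1})\le e^{-K(\sigma_i-\sigma_{i-1})}\le\tfrac12+V_{k_i+1}(\beta^{v,1}\cdot B;[\sigma_{i-1},\sigma_i]).
\]
Summing over $i$ and using \eqref{var}, we get
\[
L/2\le KT+V_{k+L}(\beta^v\cdot B)\le C(\Lambda+\sqrt L).
\]
So $L\le C\Lambda$, and (i) follows from \eqref{var}.

For (ii), apply Lemma \ref{mart} also to $\beta^{c,2}-\gamma$ for all codes $c$ of the given stage $j$, with $\alpha=(C_1+1)2^{-j}$ and with $y+|c|$ in place of $y$. This costs another $e^{-y}$. Choose $j^*\ge j$ so large that $2^{-j^*}\sqrt v\le2^{-j}$. If $\|\beta^{v,2}-\gamma\|_2\le2^{-j}$, then the new estimate applies to $c_j$, and with the first line of \eqref{chain} it gives
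\[
V_{k+1}\big((\beta^{v,2}-\gamma)\cdot B\big)\le C\Big(2^{-j}\Lambda+\sum_{i=j}^{j^*}2^{-i}\sqrt{\lambda_i}\Big).
\]
For a single history all $m_i$ vanish. Since $L\le C\Lambda$, the bounds \eqref{length} and \eqref{closed} give $\sqrt{\lambda_i}\le C(i+1)(\Lambda+\sqrt{2^i\Lambda})$. Summation completes the proof.
\end{proof}

\section{Growth theorem}
We return to a general radius $\rho$ and prove the main result.

\begin{Thm}\label{main}
Let Assumptions \ref{A1} hold, and let $\K$ be a nonempty set of histories with $g(\K)<\infty$. There is $C=C(d,K,T)$ such that, for all $k\ge0$ and $y\ge0$,
\[
\PP\Big(R_k(\K)>\rho\Big(1+\frac{C\Lambda}n\Big)^n\Big)\le e^{-y},\qquad\text{where }\Lambda=\sqrt{1+k+y}+\frac{g(\K)}\rho .
\]
In particular $R_k(\K)$ has moments of all orders.
\end{Thm}
\begin{proof}
By Remark \ref{scale} we may take $\rho=1$. Choose a sequence $(\phi^v,\nu^v)$ along which the essential supremum is attained. We work on the event of Theorem \ref{code}(i), fix $v$, and write $M=M^v$ and $L=L^v$.

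First, $M_T\le2^{L+1}\le e^{C\Lambda}$. This proves the claim for $n=\infty$. It also does so for $\Lambda<n<\infty$, because Bernoulli's inequality then gives $(1+C'\Lambda/n)^n\ge(1+C')^\Lambda$ for every $C'>0$.

Let $n\le\Lambda$, and put $T_i=i\theta\wedge T$ and $I_i=[T_{i-1},T_i]$. Let $k_i$ be the number of interventions, and $l_i$ the number of jumps of $w^v_{\cdot-\theta}$, in the interior of $I_i$. On $I_i$ we have $b(t,X^v)=\beta^{v,2}_t/w^v_{t-\theta}$, and the step function $1/w^v_{t-\theta}$ is at most $2M_{T_{i-1}}$. Cutting intervals at its jumps, we find
\[
V_{k_i+1}(b(\cdot,X^v)\cdot B;I_i)\le2M_{T_{i-1}}D_i,\qquad D_i:=V_{k_i+l_i+1}(\beta^{v,2}\cdot B;I_i).
\]
Moreover $\sum_iD_i\le V_{k+L+n}(\beta^v\cdot B)\le C\Lambda$. Lemma \ref{growth} and the inequality between the arithmetic and geometric means give
\[
M_T\le e^{KT}\prod_{i=1}^n(1+2D_i)\le e^{KT}\Big(1+\frac{C\Lambda}n\Big)^n.
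\]
Since $e^{KT}\le(1+e^{KT}/n)^n$ and $\Lambda\ge1$, the first factor can be absorbed into $C$. The moments are finite because $(1+C\Lambda/n)^n\le e^{C\Lambda}$.
\end{proof}

The second part of Theorem \ref{code} gives a better bound when the volatility is bounded, whatever the delay.

\begin{Thm}\label{bounded}
Let Assumptions \ref{A1} hold, suppose that $|b|\le K\rho$, and fix a single history. Then, for $k\ge0$, $y\ge0$ and $\Lambda=\sqrt{1+k+y}$,
\[
\PP\big(R_k>C\rho\,\Lambda\log^2(1+\Lambda)\big)\le2e^{-y}.
\]
\end{Thm}
\begin{proof}
We may take $\rho=1$ and $\theta=0$, and we choose the sequence $X^v$ as before. For an integer $j\ge0$ put $\bar\rho=2^j(1+K\sqrt T)$, and apply Theorem \ref{code}(ii) to the processes $X^v/\bar\rho$ with $\gamma=0$. Their normalised volatilities satisfy $\|\beta^{v,2}\|_2\le K\sqrt T/\bar\rho\le2^{-j}$. So with probability at least $1-2e^{-y}$, for all $v$,
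\[
V_{k+1}(\beta^{v,2}\cdot B)\le\varepsilon:=C(j+1)\big(2^{-j}\Lambda+\sqrt{2^{-j}\Lambda}\,\big).
\]
Suppose that $|X^v|$ reaches $\bar\rho$. Up to that time $b(\cdot,X^v)=2\bar\rho\beta^{v,2}$. Lemma \ref{growth}, applied to $X^v$ with radius $1$, then gives $\bar\rho\le e^{KT}(1+2\bar\rho\varepsilon)$, and hence $e^{-KT}\le2^{-j}+2\varepsilon$.

Take the least $j$ with $2^j\ge C_2\Lambda\log^2(1+\Lambda)$, where $C_2\ge3$. Then $2^{-j}+2\varepsilon\le CC_2^{-1/2}\log C_2$. For large $C_2$ this is a contradiction, so $R_k\le\bar\rho$.
\end{proof}

We do not know the optimal power of the logarithm in this bound.

\section{Sharpness of the growth theorem}
Throughout this section $d=q=1$, $r=\theta$, and
\begin{equation}\label{model}
dX_t=|X_{t-\theta}|\,dB_t,\qquad\phi\equiv1,\qquad\Gamma(z,u)=-z .
\end{equation}
Assumptions \ref{A1} hold with $K=\rho=1$. Let $\varsigma_t=\pm1$ be the sign that starts from $+1$ and changes at each intervention. Then $Z=\varsigma X$ is continuous, $|Z|=|X|$, and
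\begin{equation}\label{Z}
Z_t=1+\int_0^t\varsigma_u|Z_{u-\theta}|\,dB_u .
\end{equation}
Since $\varsigma\cdot B$ is a Brownian motion, the law of $|X^\nu|$ does not depend on $\nu$. Whatever the impulses achieve here is therefore due to hindsight.

Besides $R_k$ we consider $Q_k=\esssup_{\nu\in\A^k}\int_0^T|X^\nu_t|\,dt$. For $\theta>0$ and $h\in L^2[0,T]$ put
\[
P_h(t)=\int h(u_1)\cdots h(u_n)\,du_1\cdots du_n,
\]
where the integral is over $u_1\ge0$, $u_{i+1}\ge u_i+\theta$ and $u_n\le t$.

\begin{Thm}\label{exact}
For \eqref{model} the following hold almost surely as $k\to\infty$.

(i) If $\theta=0$, then $k^{-1/2}\log R_k$ and $k^{-1/2}\log Q_k$ tend to $2\sqrt T$.

(ii) If $\theta>0$, then
\[
k^{-n/2}R_k\to\sup_hP_h(T),\qquad k^{-n/2}Q_k\to\sup_h\int_0^TP_h(t)\,dt,
\]
where the suprema are over $h\ge0$ with $\|h\|_2\le2$. Both limits are positive and finite.

(iii) If $n=2$, these limits are $4(T-\theta)/\pi$ and $(T-\theta)^2/\mathrm j$, where $\mathrm j$ is the first positive zero of $J_{-1/4}$.
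\end{Thm}

For each $k\ge1$ fix a countable set $\mathcal C_k\subset\A^k$ along which $R_k$ and $Q_k$ are attained, and which contains a deterministic control for every choice of at most $k$ intervention times in $T\mathbb Q\cap[0,T)$. A \emph{selection} is a sequence $\nu_k\in\mathcal C_k$, chosen after the sample point has been fixed. For a selection we write $\varsigma^k$ and $Z^k$ for the processes belonging to $\nu_k$, and put $H^k=k^{-1/2}\varsigma^k\cdot B$. Let
\[
\mathcal S=\{H:[0,T]\to\R\text{ absolutely continuous},\ H_0=0,\ \|\dot H\|_2\le2\}.
\]
The following lemma has the form of Strassen's theorem \cite{St}.

\begin{Lem}\label{strassen}
Almost surely, for every selection the sequence $(H^k)$ is relatively compact in $C[0,T]$ and has all its limit points in $\mathcal S$, and every element of $\mathcal S$ is the limit of $H^k$ for some selection.
\end{Lem}
\begin{proof}
Let $I$ have endpoints in $T\mathbb Q$. Let $S_N(I)$ be the supremum of the sum of the absolute increments of $B$ over \emph{partitions} of $I$ into at most $N$ intervals. We first deduce from Theorem \ref{tv} that
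\begin{equation}\label{lln}
S_N(I)\sim V_N(B;I)\sim2\sqrt{N|I|}\qquad(N\to\infty).
\end{equation}
The upper bound follows from $S_N\le V_N\le TV^\varepsilon+\varepsilon N$ with $\varepsilon=\sqrt{|I|/N}$.

For the lower bound, take a family of non-overlapping intervals with $\sum(|\Delta B|-\varepsilon)\ge TV^\varepsilon-\varepsilon$, where $\Delta B$ is the increment over an interval. A gap between two consecutive intervals can be removed without decreasing this sum. Indeed, if a neighbour has an increment of the same sign as the gap, attach the gap to it. Otherwise add the gap to the family if its absolute increment exceeds $\varepsilon$, and fuse it with both neighbours if it does not. Adding the gaps at the two ends costs at most $2\varepsilon$. We obtain a partition into $N_\varepsilon$ intervals with
\[
S_{N_\varepsilon}-\varepsilon N_\varepsilon\ge TV^\varepsilon-3\varepsilon=(|I|+o(1))/\varepsilon .
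\]
Thus $N_\varepsilon\to\infty$. By the upper bound, $u=\varepsilon\sqrt{N_\varepsilon}$ satisfies
\[
(2\sqrt{|I|}+o(1))u-u^2\ge|I|+o(1).
\]
Hence $\varepsilon^2N_\varepsilon\to|I|$ and $\varepsilon S_{N_\varepsilon}\to2|I|$. As $S_N$ is nondecreasing in $N$, \eqref{lln} follows. We work on the event where it holds for all such $I$.

The oscillation of $H^k$ on $I$ is at most $k^{-1/2}V_{k+1}(B;I)$, which tends to $2\sqrt{|I|}$. This gives relative compactness. Let $(I_l)$ be a uniform partition of $[0,T]$, let $\Delta_l$ denote the increment over $I_l$, and suppose that $\nu_k$ intervenes $k_l$ times in the interior of $I_l$. By \eqref{lln},
\[
|\Delta_lH^k|\le2\sqrt{|I_l|k_l/k}+o(1).
\]
So every limit point satisfies $\sum_l|\Delta_lH|^2/|I_l|\le4$ for all uniform partitions, which means that it lies in $\mathcal S$.

Conversely, let $H\in\mathcal S$ and $0<\eta<1$. Allot to $I_l$ a number
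\[
N_l=1+\big\lfloor(1-\eta)k|\Delta_lH|^2/(4|I_l|)\big\rfloor
\]
of subintervals. For large $k$ we have $\sum_lN_l\le k$. Choose partitions with points in $T\mathbb Q$ that attain $S_{N_l}(I_l)$ to within $1$, and choose $\varsigma$ on each subinterval so that $\varsigma\Delta B$ has the sign of $\Delta_lH$. This defines $\nu_k\in\mathcal C_k$ with $\Delta_lH^k\to\sqrt{1-\eta}\,\Delta_lH$ for each $l$. Since $\eta$ and the mesh are arbitrary, the oscillation bound shows that the uniform distance from $H$ to $\{k^{-1/2}\varsigma\cdot B:\nu\in\mathcal C_k\}$ tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
If $\theta=0$, then $Z^k_t=\exp(\sqrt kH^k_t-t/2)$. Every $H\in\mathcal S$ is at most $2\sqrt T$, and $H_t=2t/\sqrt T$ attains this value. So (i) follows from Lemma \ref{strassen}.

Let $\theta>0$ and $T_i=i\theta\wedge T$. For $H\in\mathcal S$ define functions $\zeta^i$ on $[-\theta,T_i]$ by
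\[
\zeta^0=1,\qquad\zeta^i_t=\int_0^{t\vee0}|\zeta^{i-1}_{u-\theta}|\,dH_u\quad(1\le i\le n).
\]
Then $|\zeta^i|\le(2\sqrt T)^i<D:=(1+2\sqrt T)^n$. We claim that almost surely, whenever $H^k\to H$ along a subsequence of a selection, we have along that subsequence
\begin{equation}\label{shape}
k^{-i/2}Z^k\to\zeta^i\quad\text{uniformly on }[-\theta,T_i],\qquad0\le i\le n .
\end{equation}

We first fix the null set. Let $1\le i\le n$ and $j\ge0$, and let $\gamma$ belong to a fixed countable set of step functions that is dense in $L^2[0,T_i]$. Put $\rho_k=Dk^{(i-1)/2}$ and $\alpha^\nu_t=k^{-(i-1)/2}|Z^\nu_{t-\theta}|$. Apply Theorem \ref{code}(ii), on the horizon $T_i$, to the processes $X^\nu/\rho_k$, $\nu\in\mathcal C_k$, with $y=k$ and with the function $\gamma/(2D)$. On the event that $|Z^\nu|\le\rho_k$ on $[-\theta,T_{i-1}]$, the delayed weight equals $\frac12$. On this event $\beta^{\nu,2}=\alpha^\nu/(2D)$ on $[0,T_i]$, and the corresponding stochastic integrals agree almost surely. By the Borel--Cantelli lemma, almost surely, for each $(i,j,\gamma)$ and all large $k$,
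\begin{equation}\label{local}
V_{k+1}\big((\alpha^\nu-\gamma)\cdot B;[0,T_i]\big)\le C'(j+1)2^{-j/2}\sqrt k
\end{equation}
holds for every $\nu\in\mathcal C_k$ with $|Z^\nu|\le\rho_k$ on $[-\theta,T_{i-1}]$ and $\|\alpha^\nu-\gamma\|_{L^2[0,T_i]}\le2^{-j}$. Here $C'$ depends only on $T$ and $\theta$.

We now prove \eqref{shape} by induction. The case $i=0$ is trivial. Given the case $i-1$ and $j\ge0$, choose $\gamma$ at distance less than $2^{-j}$ from $|\zeta^{i-1}_{\cdot-\theta}|$ in $L^2[0,T_i]$. Then \eqref{local} applies to $\nu_k$ for large $k$. By \eqref{Z}, for $0\le t\le T_i$,
\[
\Big|\frac{Z^k_t-1}{k^{i/2}}-\int_0^t\gamma\,dH^k\Big|=\frac1{\sqrt k}\Big|\int_0^t\varsigma^k(\alpha^{\nu_k}-\gamma)\,dB\Big|\le C'(j+1)2^{-j/2}.
\]
Since $\gamma$ is a step function, $\int_0^t\gamma\,dH^k\to\int_0^t\gamma\,dH$ uniformly in $t$. By the Cauchy--Schwarz inequality the limit is within $2\cdot2^{-j}$ of $\zeta^i_t$. Letting $j\to\infty$ proves \eqref{shape}.

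Combining \eqref{shape} with both halves of Lemma \ref{strassen}, we obtain
\[
k^{-n/2}R_k\to\sup_{H\in\mathcal S}\sup_t|\zeta^n_t|,\qquad k^{-n/2}Q_k\to\sup_{H\in\mathcal S}\int_0^T|\zeta^n_t|\,dt .
\]
Replacing $\dot H$ by $h=|\dot H|$ does not decrease $|\zeta^n|$, and turns $\zeta^n$ into the nondecreasing function $P_h$. The limits are finite because $|\zeta^n|<D$, and positive because $(n-1)\theta<T$. This proves (ii).

For $n=2$ put $\Delta=T-\theta\le\theta$. On $[0,\Delta]$ let $F(u)=\int_0^uh$ and $\tilde h(u)=h(\theta+u)$. The two functionals in (ii) equal $\int_0^\Delta pF\tilde h\,du$, with $p=1$ and $p(u)=\Delta-u$ respectively. The constraint is $\|\dot F\|_2^2+\|\tilde h\|_2^2\le4$. Optimising over $\tilde h$ and over the division of the norm, we find that the supremum equals
\[
2\sup_{F(0)=0}\frac{\|pF\|_2}{\|\dot F\|_2}=\frac2{\sqrt\mu},
\]
where $\mu$ is the lowest eigenvalue of $\ddot F+\mu p^2F=0$, $F(0)=\dot F(\Delta)=0$. For $p=1$ we get $\sqrt\mu=\pi/(2\Delta)$. For $p=\Delta-u$ the solutions with $\dot F(\Delta)=0$ are the multiples of $\sqrt p\,J_{-1/4}(\sqrt\mu\,p^2/2)$, so $\sqrt\mu=2\mathrm j/\Delta^2$. This proves (iii).
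\end{proof}

Theorem \ref{main} also gives the right transition between the two regimes. For $d=K=\rho=1$ and $k\ge1$, integration of its tail bound yields $\log\E R_k\le C(T)\,n\log(1+\sqrt k/n)$, where the last product means $\sqrt k$ if $n=\infty$. The equation \eqref{model} with a delay $\theta'\ge\theta$ satisfies Assumptions \ref{A1} with the parameter $\theta$. So the next result shows that this order is optimal for the class, uniformly in $k$ and $\theta$.

\begin{Thm}
There is $c_T>0$ such that, for all $k\ge1$ and $\theta\ge0$, the equation \eqref{model} with a suitable delay $\theta'\ge\theta$ satisfies
\[
\log\E R_k\ge c_T\,n\log(1+\sqrt k/n),\qquad n=\lceil T/\theta\rceil .
\]
\end{Thm}
\begin{proof}
Let $n'=\min(\lceil n/2\rceil,\lfloor\sqrt k\rfloor)$. Take $\theta'=T/n'$ if $n\ge2$, in which case $n'<T/\theta$, and $\theta'=\theta$ if $n=1$. Divide $[0,T]$ into $n'$ equal periods, and each period into $m=\lfloor k/n'\rfloor$ cells of length $\delta$.

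On a cell $[s,s+\delta]$ put $G_t=\int_s^t|Z_{u-\theta'}|\,dB_u$, and choose $\varsigma$ to be the sign of $G_{s+\delta}$. The integrand is determined by the earlier cells and is $\mathcal F_s$-measurable. This rule selects one of finitely many deterministic controls in $\A^k$, so $Z_T\le R_k$.

Given $\mathcal F_s$, the process $G$ is centred Gaussian with independent increments. Hence $\E[\varsigma G_t]\ge0$, that is, $\E Z_t\ge\E Z_s$ on the cell, and
\[
\E Z_{s+\delta}-\E Z_s=\E|G_{s+\delta}|\ge\sqrt{\frac2{\pi\delta}}\int_s^{s+\delta}\E Z_{u-\theta'}\,du .
\]
Put $e_i=\E Z_{iT/n'}$ and $e_{-1}=1$. Summing over a period gives
\[
e_{i+1}\ge e_i+\lambda e_{i-1}\ge(1+\lambda)e_{i-1},\qquad\lambda=m\sqrt{2\delta/\pi}\ge\frac{\sqrt{kT/\pi}}{n'} .
\]
Thus $\log\E R_k\ge\frac12n'\log(1+\lambda)$. If $n'=\lceil n/2\rceil$, the claim follows from $\log(1+cx)\ge(c\wedge1)\log(1+x)$. If $n'=\lfloor\sqrt k\rfloor$, it follows from $n\log(1+\sqrt k/n)\le\sqrt k$.
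\end{proof}

\section{Applications to the value in hindsight and to flows of SDDEs}
\subsection{The value in hindsight}
Fix a single history, recall the payoff \eqref{payoff}, and put
\[
\Phi^*=\esssup_{\nu\in\A_f}\Phi(\nu).
\]
\begin{Ass}\label{A2}
The functions $f$ and $\ell$ are measurable, $|f(t,z)|\le K_f(\rho+|z|)$, and $\ell\ge\kappa>0$.
\end{Ass}

\begin{Thm}\label{value}
Let Assumptions \ref{A1} and \ref{A2} hold.

(i) If $T\le\theta$, or if $b$ is bounded, then $\Phi^*$ is integrable.

(ii) There is $C=C(d,K,T)$ such that $\Phi^*$ is integrable if $T\le2\theta$ and $\kappa\ge C\rho K_f$.

(iii) Consider \eqref{model} with $f(t,z)=|z|$ and $\ell\equiv\kappa$. If $T>2\theta$, then $\Phi^*=\infty$ a.s.\ for every $\kappa$. If $\theta<T\le2\theta$, then $\Phi^*$ is a.s.\ finite for $\kappa>(T-\theta)^2/\mathrm j$ and a.s.\ infinite for $\kappa<(T-\theta)^2/\mathrm j$.
\end{Thm}
\begin{proof}
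On the event that it makes exactly $k$ interventions, a control in $\A_f$ has the same trajectory as its truncation to $\A^k$. Comparing also with the control that does nothing, we get
\[
-K_fT(\rho+R_0)\le\Phi^*\le\sup_{k\ge0}\{K_fT(\rho+R_k)-\kappa k\}.
\]
Apply Theorem \ref{main} with $y+k+2$ in place of $y$, and sum over $k$. If $b$ is bounded, increase $K$ and use Theorem \ref{bounded} instead. We obtain a random variable $\eta\ge0$ with $\PP(\eta>y)\le e^{-y}$ such that the bound of the theorem holds for all $k$, with $\Lambda=\sqrt{3+2k+\eta}$.

In case (i), $R_k$ is therefore at most a constant times $(1+k+\eta)^{3/4}$. In case (ii), $R_k\le C\rho(1+k+\eta)$. In both cases $\Phi^*$ is at most a constant times $1+\eta$.

In case (iii) the same truncation shows that $\Phi^*=\sup_k(Q_k-\kappa k)$. Each $Q_k$ is finite, so the claims follow from Theorem \ref{exact}.
\end{proof}

We do not decide what happens at the critical cost itself.

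\begin{Rem}\label{source}
The example in (iii) satisfies the hypotheses of \cite{JP}, and $Q_k\to\infty$ a.s.\ for every $\theta\ge0$. Hence the quantity $\int_0^T\sup_\nu f(t,X^\nu_t)\,dt$, which serves as a majorant in Lemma 4.1 and Section 5 of the preprint \cite{JP}, can be infinite. This does not affect moment bounds in which the supremum stands outside the expectation, and it is not a counterexample to the existence of an optimal control.
\end{Rem}

\subsection{Sets of histories with a bounded flow}
Theorem \ref{main} has content even without impulses. It shows that Mohammed's linear equation is the only obstruction to boundedness of the solution map in the whole nonlinear class.

\begin{Cor}
Let $r>0$, and let $\K$ be a nonempty set of histories, all bounded by $\rho$. The following are equivalent.

(a) $g(\K)<\infty$.

(b) For every horizon, every equation satisfying Assumptions \ref{A1} and every $k$, the variable $R_k(\K)$ has moments of all orders.

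(c) $R_0(\K)<\infty$ a.s.\ for the equation $dX_t=\mathbf e\,\langle X_{t-r},dB_t\rangle$, where $\mathbf e$ is a fixed unit vector, $q=d$ and $T=r$.
\end{Cor}
\begin{proof}
Theorem \ref{main} shows that (a) implies (b), and (c) is a special case of (b). Assume (c), and choose a countable $\K'\subset\K$ with $g(\K')=g(\K)$. The centred Gaussian family $\int_0^r\langle\phi_{t-r},dB_t\rangle$, $\phi\in\K'$, is a.s.\ bounded by $\rho+R_0(\K)$. An a.s.\ bounded countable Gaussian family has an integrable supremum \cite[Section 3.1]{LT}. Hence $g(\K)<\infty$.
\end{proof}

Condition (a) holds, for instance, for a set of histories of uniformly bounded total variation, by integration by parts, and for a bounded set in $C^\alpha$ with $\alpha>\frac12$, by Young's estimate.

\end{document}
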